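# A Short Proof of the $O(|V|^2|E|W)$ Energy-Lifting Bound for Mean Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comin and Rizzi showed that the values and an optimal positional strategy of a Mean Payoff Game, with integer weights of absolute value at most $W$, can be computed deterministically in $\Theta(|V|+|E|)$ space and
$$O(|E|\log|V|)+\Theta\Big(\sum_{v\in V}\deg(v)\,\ell(v)\Big)=O(|V|^2|E|W)$$
unit-cost time. Here $\ell(v)$ is the number of times the algorithm applies an energy-lifting operator to $v$. We prove this theorem from first principles, using a different algorithm of sixteen lines. Its thresholds lie strictly between the possible values, so that a single local invariant can replace the theory of least progress measures. It needs no backtracking, no subgames and no saved energies. Positional determinacy follows from the proof and is not assumed.

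## 1. Introduction

A *Mean Payoff Game* (MPG) is played on a finite directed graph with integer arc weights. Each vertex belongs to Player 0 or to Player 1. A pebble travels forever, and the owner of its current vertex picks the next arc. Player 0 wants the long-run average weight to be large, and Player 1 wants it to be small. Every vertex has a *value* that both players can secure with positional strategies [9]. The *Value Problem* asks for all values, and *Optimal Strategy Synthesis* asks for a positional strategy securing them.

Zwick and Paterson [11] solved both problems in pseudo-polynomial time. Brim *et al.* [2] reached $O(|V|^2|E|W\log(|V|W))$ by a binary search over thresholds, testing each threshold by lifting energies in a reweighted Energy Game. Comin and Rizzi [7] removed the logarithm by testing all possible values in increasing order and reusing the energies. That algorithm spends $\Omega(|E|)$ time on every threshold, even if nothing changes there. In [8] they eliminated this overhead: after the arcs are sorted, the running time is proportional to the lifting work.

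The proof in [8] is long. Comin has since corrected and shortened it [5], and his version is the simplest that we know. It nests fractional sweeps on induced subgames inside an integer sweep. It rounds the energies on entering a threshold, and it keeps a journal of old energies to recover the strategy. Its correctness rests on positional determinacy and on identifying the computed energies with least initial credits.

Strongly polynomial bounds are now known, following work of OpenAI; see [6]. The exponents given there are large, so those bounds do not imply the present one when $W$ is small.

**Contribution.** We give a self-contained proof of the main theorem of [8]. Notation and the cost model are fixed in Section 2.

**Theorem 1.** *There is a deterministic algorithm that, given an MPG with integer weights, computes all values, both winning regions and an optimal positional strategy for Player 0. It uses $\Theta(|V|+|E|)$ space and*
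$$O(|E|\log|V|)+\Theta\Big(\sum_{v\in V}\deg(v)\,\ell(v)\Big)=O(|V|^2|E|W)$$
*time, where $\ell(v)$ is the number of times it applies the energy-lifting operator to $v$. Every such application strictly increases the energy of $v$, and $\ell(v)\le 10|V|^2W$.*

Three changes shorten the proof.

- *Thresholds lie strictly between possible values.* Weak inequalities then locate a value exactly. We maintain that no positive finite energy exceeds what its successors demand, up to rounding. When an energy overflows, this invariant gives Player 1 a strategy directly. We never need to know that the energies are least, or that the game is determined.
- *Rounding happens inside the lift.* A violated arc therefore stays violated until its tail is lifted, even if the threshold moves. One worklist of arcs handles both lifts and changes of threshold.
- *The strategy is read from the worklist.* An optimal move at $u$ is the arc that triggers the first lift of $u$ at the threshold where $u$ overflows.

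A single forward sweep then suffices. Table 1 compares the ingredients.

| Ingredient | [7] | [8], [5] | This paper |
|---|---|---|---|
| Positional determinacy assumed | yes | yes | no |
| Least progress measures or credits | yes | yes | no |
| Previous energies needed for the strategy | yes | yes | no |
| Integer look-ahead and replay on subgames | no | yes | no |
| $\Omega(\lvert E\rvert)$ overhead at every threshold | yes | no | no |

*Table 1. Ingredients of the $O(|V|^2|E|W)$ algorithms and their proofs.*

Several ideas are borrowed. Lifting with counters is from [2]. The Farey sweep with reused energies, and the use of non-violated arcs as optimal moves, are from [7]. From [8] we take the jump along the sorted weights, the bit per arc, and the observation that positive energies must be lifted at every new threshold. Measuring the cap on energies from the least weight appears in [5]. Perturbing a threshold to exclude zero cycles is folklore (see [3]), and rounding within a lift occurs in [4]. Our argument for Player 1 is related to the quasi dominions of [1] and to negative-cycle detection in the Bellman–Ford algorithm.

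As in [8], $\ell$ counts the lifts of the algorithm being analysed. We do not claim that our count is at most theirs on each instance, and our worst-case constant is larger than the one they quote. We do not treat the results of [8] on enumerating all optimal strategies, nor the additional bound of [5] for games with few vertices in each unit interval of values.

**Organization.** Section 2 fixes notation. Section 3 describes the thresholds. Section 4 presents the algorithm, proves it correct and bounds its cost. Section 5 concludes.

## 2. Notation and Preliminaries

An *arena* $\Gamma=(V,E,w,\langle V_0,V_1\rangle)$ has arcs $E\subseteq V\times V$, weights $w:E\to\mathbb Z$, and a partition $V=V_0\cup V_1$. Every vertex has an outgoing arc, and loops are allowed. Put
$$n=|V|,\qquad W=\max\big(1,\max_e|w(e)|\big),\qquad W^-=\min_e w(e).$$
Let $\deg(v)$ be the in-degree plus the out-degree of $v$. Cycles are simple, and the *mean* of a cycle is its weight divided by its length. Space is measured in words of $O(\log(2nW))$ bits, and arithmetic on words has unit cost.

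### 2.1. Mean Payoff Games

A *play* is an infinite path. A *strategy* of Player $i$ chooses the next arc after every finite path ending in $V_i$. It is *positional* if the choice depends only on the last vertex.

A strategy of Player 0 *secures* $x$ from $u$ if, in every play from $u$ that follows it, the average weights of the prefixes have $\liminf\ge x$. For Player 1 the condition is $\limsup\le x$. If both players can secure the same $x$ from $u$, then $x$ is the *value* $\mathrm{val}(u)$. A strategy is *optimal* if it secures $\mathrm{val}(u)$ from every $u$. The *winning regions* of Players 0 and 1 are $\{u:\mathrm{val}(u)\ge0\}$ and its complement.

**Lemma 1.** *Let $H$ be a subgraph in which every cycle reachable from $u$ has mean at least $x$. Then the prefix averages of every infinite path of $H$ from $u$ have $\liminf\ge x$. The same holds with "at most $x$" and $\limsup\le x$.*

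*Proof.* Subtract $x$ from every weight. Each prefix splits into cycles and a path with fewer than $n$ arcs. Its weight is therefore bounded below (respectively above) by a constant. Divide by its length. ∎

### 2.2. Energies and the Lifting Operator

An *energy function* is a map $f:V\to\mathbb Q_{\ge0}\cup\{\infty\}$. We call $u$ *finite* if $f(u)<\infty$, and *infinite* otherwise. For a rational *threshold* $\lambda$, put
$$T_\lambda f(u)=\begin{cases}\min_{(u,v)\in E}\big(f(v)+\lambda-w(u,v)\big)&\text{if }u\in V_0,\\[2pt] \max_{(u,v)\in E}\big(f(v)+\lambda-w(u,v)\big)&\text{if }u\in V_1.\end{cases}$$
This is nondecreasing in $f$ and in $\lambda$. An arc $(u,v)$ is *violated at $\lambda$* if
$$f(u)<f(v)+\lambda-w(u,v).$$
An arc leaving an infinite vertex is never violated. An arc from a finite vertex to an infinite one always is.

Let $\lambda=p/q$ in lowest terms, with $q>0$. Write $\lceil x\rceil_q=\lceil qx\rceil/q$ and $\lceil\infty\rceil_q=\infty$. The *energy-lifting operator* is
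$$\delta_\lambda(f,u)=\begin{cases}\lceil T_\lambda f(u)\rceil_q&\text{if this is at most the cap } n(\lambda-W^-),\\ \infty&\text{otherwise.}\end{cases}$$
To *lift* $u$ is to replace $f(u)$ by $\delta_\lambda(f,u)$. Each $\lambda-w(e)$ is a multiple of $1/q$, so
$$\lceil T_\lambda f(u)\rceil_q=T_\lambda\lceil f\rceil_q(u).\tag{1}$$
Thus, up to the scale $q$ and the choice of cap, we are applying the usual lift for the weights $qw-p$ to $\lceil qf\rceil$, as in [8].

## 3. Thresholds between Values

A *gap* is a quadruple of integers $(a,b,c,d)$ with
$$bc-ad=1,\qquad 1\le b,d\le n<b+d.$$
Its *ends* are $a/b$ and $c/d$, and its *mediant* is $(a+c)/(b+d)$. The ends are neighbours in the Farey sequence of order $n$. The facts we need are classical [10], and we include their proof.

**Lemma 2.** *For every integer $k$, the quadruple $(k,1,kn+1,n)$ is a gap. Moreover, for every gap $(a,b,c,d)$:*

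1. *The mediant is in lowest terms, lies strictly between the ends, and exceeds $a/b$ by less than $1/n$.*
2. *No cycle has its mean strictly between the ends.*
3. *With $t=\lfloor(n+b)/d\rfloor$, the quadruple $(c,d,tc-a,td-b)$ is a gap.*

*Proof.* The first statement is immediate.

For Item 1, the identity $b(a+c)-a(b+d)=1$ shows that the mediant is in lowest terms. It exceeds $a/b$ by $1/(b(b+d))<1/n$, and it is below $c/d$ by $1/(d(b+d))$.

For Item 2, let $a/b<x/y<c/d$ with integers $x$ and $y\ge1$. Then
$$y=b(cy-dx)+d(bx-ay)\ge b+d>n,$$
whereas a cycle has at most $n$ arcs.

For Item 3, we have $d(tc-a)-c(td-b)=1$, and the choice of $t$ gives $0\le n-d<td-b\le n$. ∎

## 4. An $O(|V|^2|E|W)$-Time Algorithm by One Forward Sweep

### 4.1. Description of Algorithm 1

Each iteration of the outer loop is a *phase*. A phase selects a gap, with left end $\mu$ and mediant $\lambda$, and lifts vertices until $T_\lambda f\le f$. A vertex that becomes infinite receives the value $\mu$.

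The set $P$ collects the vertices lifted during a phase. If it ends up nonempty, the next phase *steps* to the adjacent gap. Otherwise the next phase *jumps* to the next arc weight. The set $L$ holds the arcs waiting to be tested, and a *mark* records that an arc was found violated. Any fixed rule may select the arc in line 9.

**Algorithm 1.**

```
 1  sort E by weight;  f ← 0;  P ← ∅;  λ ← W⁻;  leave all arcs unmarked
 2  while some vertex is finite do
 3      κ ← λ
 4      if P = ∅ then { k ← least arc weight ≥ κ;  (a,b,c,d) ← (k, 1, kn+1, n) }
 5      else { t ← ⌊(n+b)/d⌋;  (a,b,c,d) ← (c, d, tc−a, td−b) }
 6      μ ← a/b;  q ← b+d;  λ ← (a+c)/q
 7      L ← {arcs incident with P} ∪ {arcs e with κ ≤ w(e) < λ};  P ← ∅
 8      while L ≠ ∅ do
 9          remove an arc (u,v) from L
10          if (u,v) is unmarked and violated at λ then
11              mark (u,v)
12              if u ∈ V₁ or every arc leaving u is marked then
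13                  if u ∉ P then { add u to P;  ν(u) ← μ;  σ(u) ← v }
14                  f(u) ← δ_λ(f,u)
15                  unmark the arcs leaving u;  add the arcs incident with u to L
16  return ν,  σ restricted to V₀,  {u : ν(u) ≥ 0},  {u : ν(u) < 0}
```

### 4.2. Correctness of Algorithm 1

Call the state at line 2 *settled* if the following hold.

- **(I1)** An arc is marked if and only if it is violated at $\lambda$.
- **(I2)** No arc with its tail in $V_1$ is marked, and every vertex of $V_0$ has an unmarked outgoing arc.
- **(I3)** If $0<f(u)<\infty$, then $u\in P$ and $f(u)=T_\lambda f(u)$.

The initial state is settled. Once a phase has begun, the threshold in these conditions is called $\kappa$. The *starting graph* of a phase consists of the vertices that are finite when it begins, together with the arcs leaving them that are unmarked at that moment.

**Lemma 3.** *Suppose that a phase begins in a settled state. Then lines 4–6 are well defined and produce a gap with $\kappa\le\mu<\lambda$ and $\mu\le W$. Every arc of the starting graph ends at one of its vertices, and every cycle of that graph has mean at least $\mu$.*

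*Proof.* By (I1), each arc $(u,v)$ of the starting graph satisfies $f(u)\ge f(v)+\kappa-w(u,v)$, so $v$ is finite. Summing around a cycle shows that its mean is at least $\kappa$. By (I2), every vertex of the starting graph has an outgoing arc in it, so a cycle exists. In particular, some arc has weight at least $\kappa$, as line 4 requires.

If $P=\emptyset$, all finite energies are zero by (I3). Each arc of the starting graph then has weight at least $\kappa$, hence at least $k=\mu$.

If $P\ne\emptyset$, then $\kappa$ is the mediant of the previous gap and $\mu$ is its right end. By Lemma 2, a cycle with mean at least $\kappa$ has mean at least $\mu$.

In both cases Lemma 2 gives a gap with $\kappa\le\mu<\lambda$. Since some cycle has mean at least $\mu$, we have $\mu\le W$. ∎

**Lemma 4.** *A phase that begins in a settled state terminates in a settled state. Each of its lifts strictly increases an energy, and throughout its inner loop*
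$$f(u)\le\lceil T_\lambda f(u)\rceil_q\qquad\text{whenever }0<f(u)<\infty.\tag{2}$$

*Proof.* *Marks.* We claim that marked arcs are violated at $\lambda$ whenever line 8 is reached. This holds at first by (I1) and $\kappa<\lambda$, and line 11 marks only violated arcs. Hence, when the test in line 12 succeeds, we have $f(u)<T_\lambda f(u)$ and the lift strictly increases $f(u)$. This can repair only arcs leaving $u$, which line 15 unmarks. The claim follows. Lines 12–15 also restore (I2) whenever line 11 breaks it.

*Termination.* After the first lift of $u$ in the phase, $f(u)$ is infinite or a multiple of $1/q$. Each later lift adds at least $1/q$, and infinite vertices are not lifted. The cap therefore allows only finitely many lifts, so $L$ eventually empties.

*The worklist.* We claim that, whenever line 8 is reached, every unmarked arc violated at $\lambda$ lies in $L$. On the first visit such an arc $e$ is not violated at $\kappa$, by (I1), so both its ends are finite. If one end has positive energy, that end was in $P$ by (I3). Otherwise both energies are zero, and $\kappa\le w(e)<\lambda$. Either way, line 7 inserts $e$.

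Later, a violated arc taken from $L$ is marked. A lift of $u$ affects only arcs incident with $u$, and line 15 inserts them all. This proves the claim. Thus (I1) holds at the end of the phase. Together with (I2), it gives
$$T_\lambda f\le f\qquad\text{at the end of the phase.}\tag{3}$$

*Inequality (2).* It holds at the start by (I3) and $\kappa<\lambda$. A lift of $u$ to a finite value sets $f(u)$ equal to the right-hand side. The right-hand sides never decrease, so (2) persists.

*Condition (I3).* Let $g$ and $f$ be the energies at the start and end of the phase, and let $0<f(u)<\infty$. If $u$ had not been lifted, (I3) for $g$ would give
$$f(u)=g(u)=T_\kappa g(u)<T_\lambda g(u)\le T_\lambda f(u),$$
contrary to (3). So $u\in P$. It follows that all finite energies are now multiples of $1/q$. The rounding in (2) then has no effect, and (2) and (3) give $f(u)=T_\lambda f(u)$. ∎

By induction, Lemmas 3 and 4 apply to every phase. The numbers $\mu$ strictly increase, lie in $[W^-,W]$, and have denominators at most $n$. Hence the algorithm halts, with every vertex infinite.

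The *last phase of $u$* is the phase in which $u$ becomes infinite. The returned $\nu(u)$ and $\sigma(u)$ are written at the first lift of $u$ in that phase. We now show that both players can secure $\nu(u)$.

**Lemma 5.** *The positional strategy $\sigma$ of Player 0 secures $\nu(u)$ from every vertex $u$.*

*Proof.* Let $H$ consist of all arcs with their tail in $V_1$ and the arcs $(x,\sigma(x))$ for $x\in V_0$. Every arc $(x,y)$ of $H$ belongs to the starting graph of the last phase of $x$. For $x\in V_1$, this is (I2). For $x\in V_0$, the arc was still unmarked in line 10 just before the first lift of $x$ in that phase. Only a lift of $x$ can remove its mark, so it was also unmarked when the phase began.

By Lemma 3, $y$ was finite when that phase began. The last phase of $y$ is therefore no earlier than that of $x$, and $\nu(y)\ge\nu(x)$.

Now take a cycle of $H$ reachable from $u$. All its vertices have the same last phase, whose $\mu$ is at least $\nu(u)$. The cycle lies in the starting graph of that phase, so its mean is at least $\mu$ by Lemma 3. Apply Lemma 1. ∎

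**Lemma 6.** *Player 1 can secure $\nu(u)$ from every vertex $u$.*

*Proof.* We use induction on the order in which vertices become infinite. Consider the moment just before the lift that makes $u$ infinite, so that $\nu(u)=\mu$. Put $h=\lceil f\rceil_q$ and $D=\lambda-W^->0$. By (1), (2) and the definition of $\delta_\lambda$,
$$T_\lambda h(u)>nD,\qquad\text{and}\qquad h(x)\le T_\lambda h(x)\ \text{ whenever }0<h(x)<\infty.\tag{4}$$

Form a subgraph $H$ as follows. At a finite $x\in V_0$, keep all outgoing arcs. At a finite $x\in V_1$, keep one arc attaining the maximum in $T_\lambda h(x)$. At an infinite vertex, keep none. Every arc $(x,y)$ of $H$ satisfies
$$T_\lambda h(x)\le h(y)+\lambda-w(x,y)\le h(y)+D.\tag{5}$$

By (4), (5) and induction on $j$, a path of $H$ from $u$ with $j$ arcs, where $1\le j\le n$, ends at a vertex $y$ with $h(y)>(n-j)D\ge0$.

Take a cycle of $H$ reachable from $u$. Each of its vertices ends such a path, so it has positive energy. Each is also finite, since it has an outgoing arc in $H$. By (4) and (5), every arc $(x,y)$ of the cycle satisfies $h(x)\le h(y)+\lambda-w(x,y)$. Summing shows that the mean of the cycle is at most $\lambda$. By Lemma 2, it is at most $\mu$.

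Player 1 follows $H$ until the pebble reaches an infinite vertex. If this never happens, Lemma 1 bounds the $\limsup$ by $\mu$. If it happens at $y$, Player 1 switches to a strategy securing $\nu(y)\le\mu$, which exists by induction. The finite prefix does not affect the $\limsup$. ∎

**Proposition 1.** *Algorithm 1 halts and returns the values, an optimal positional strategy for Player 0, and the two winning regions.*

*Proof.* Termination was shown above. By Lemmas 5 and 6, $\nu(u)=\mathrm{val}(u)$ for all $u$, and $\sigma$ is optimal. ∎

**Remark 1.** Exchanging the owners and negating the weights exchanges the two definitions of "secures". A second run, on that arena, therefore gives an optimal positional strategy for Player 1. In particular, we have reproved the positional determinacy theorem of [9].

### 4.3. Complexity of Algorithm 1

Let $\ell(v)$ be the number of executions of line 14 with $u=v$.

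**Lemma 7.** *Every vertex $v$ satisfies*
$$1\le\ell(v)\le 3n^2\big(\mathrm{val}(v)-W^-\big)+2n+2\le10n^2W.$$

*Proof.* Put $R=\mathrm{val}(v)-W^-\le2W$. The vertex $v$ is lifted only in phases with $W^-\le\mu\le W^-+R$. For each $b\le n$, at most $bR$ multiples of $1/b$ lie in $(W^-,W^-+R]$. So there are at most $1+n^2R$ such phases. This bounds the number of lifts of $v$ that are its first in a phase.

Exactly one lift makes $v$ infinite. Every lift not yet counted adds at least $1/q\ge1/(2n)$ to $f(v)$ and leaves it finite. By Lemma 2, finite energies of $v$ are at most $n(\lambda-W^-)<nR+1$. Since $f(v)$ never decreases, there are at most $2n(nR+1)$ such lifts in the whole run. Add the three counts. ∎

**Proposition 2.** *Algorithm 1 runs in $O(|E|\log|V|)+\Theta\big(\sum_v\deg(v)\ell(v)\big)$ time and $\Theta(|V|+|E|)$ space.*

*Proof.* Store $P$ and $L$ as lists with membership bits. Keep the number of finite vertices and, for each vertex, its incident arcs and its number of unmarked outgoing arcs. Store a finite energy as a fraction over the denominator $q$ with which it was set. All integers are then bounded by a polynomial in $nW$. The space is $\Theta(|V|+|E|)$, and each test takes constant time.

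Sorting takes $O(|E|\log|V|)$ time, because $|E|\le n^2$. Lines 4 and 7 use one pointer into the sorted list, placed at the first arc of weight at least $\kappa$. The pointer only moves forward, so the weight condition in line 7 inserts each arc at most once.

Every other attempted insertion into $L$ is charged to a lift of one end of the arc. A lift of $v$ is charged at most $\deg(v)$ times in line 15, and at most $\deg(v)$ times in line 7 of the next phase. The lift itself, including line 15, takes $\Theta(\deg(v))$ time. Apart from lifts, each removal from $L$ costs $O(1)$.

The remaining cost is $O(1)$ per phase. A phase that jumps moves the pointer past an arc of weight $k$. A phase that steps follows a phase containing a lift. So there are at most $|E|+\sum_v\ell(v)$ phases. Finally, all $O(|E|)$ terms are absorbed by $\sum_v\deg(v)\ell(v)$, since $\ell(v)\ge1$. ∎

*Proof of Theorem 1.* Combine Propositions 1 and 2 with Lemmas 4 and 7, and use $\sum_v\deg(v)=2|E|$. ∎

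**Remark 2.** The lifting work can be far below $|V|^2|E|W$. Let Player 1 own every vertex. Let a vertex $s$, reachable from everywhere, have a loop of weight $0$ as its only outgoing arc, and give all other arcs weight $W$. In the first phase $\lambda=1/(n+1)$, and $s$ is lifted $n+1$ times. No arc other than its loop is violated while $s$ is finite. Every other vertex is then lifted once, directly to $\infty$. The total time is $O(|E|\log|V|+|V|^2)$, whatever $W$ is.

## 5. Conclusion

One forward sweep through Farey mediants proves the bound of Comin and Rizzi. The arcs left unmarked between phases give the lower bound on each value. Inequality (2), read at the moment of overflow, gives the matching upper bound. The worst-case estimate exceeds the $O(|V||E|W)$ bound of [2] for a single Energy Game by a factor $|V|$. Whether this factor can be removed is a question raised in [8], and our argument does not settle it.
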